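\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\re}{\operatorname{Re}}

\title{Tropical Eigenvalues of Complex Matrix Polynomials:\\ Backward and Forward Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tropical eigenvalues of a matrix polynomial are computed from the moduli of its entries by solving a parametric assignment problem. Gaubert and Sharify expected them to give the orders of magnitude of the complex eigenvalues, in the absence of degeneracy. We prove this in the sense of backward error. If the $\nu$th eigenvalue of a regular $n\times n$ matrix polynomial is finite and nonzero, then its modulus is within a factor $10\log K$ of the $\nu$th tropical eigenvalue, after the entries are multiplied by suitable numbers between $1$ and $K=50n\kappa$, which may depend on $\nu$. Here $\kappa\geq1$ is a geometric mean, over a circle, of the best condition number attainable by diagonal scaling. No separation is assumed, the constants do not involve the degree, and the product of the two factors is optimal up to the logarithm. When the moduli are arbitrary and the phases are independent and uniform, $K$ can be taken polynomial in $n$, the degree and $1/\eta$, with probability $1-\eta$. In the same model, each unperturbed tropical eigenvalue is correct within a factor $\exp(O(n))$ with high probability. This order is attained, and no estimate using only the moduli is correct within a polynomial factor in general.
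\end{abstract}

\section{Introduction}

The eigenvalues of a matrix polynomial
\[
P(z)=A_0+A_1z+\cdots+A_dz^d,\qquad A_k\in\C^{n\times n},\quad d\geq1,
\]
are the zeros of $\det P(z)$. If the entries of the $A_k$ are spread over many orders of magnitude, so are in general the eigenvalues, and one needs to know their sizes in order to scale the problem before solving it.

Gaubert and Sharify~\cite{GS} estimated these sizes by the tropical roots of $\max_k\|A_k\|r^k$. The accuracy of these roots has since been studied in~\cite{BNS,NST,AGS}, in terms of their separation and of the condition numbers of the $A_k$; see~\cite{Perez} for a recent account of the resulting scalings. However, norms ignore both the sparsity and the grading of the coefficients.

A finer estimate is given by the \emph{tropical eigenvalues}, the breakpoints of a parametric assignment problem in which every entry takes part. Akian, Bapat, and Gaubert~\cite{ABG04,ABG16} showed that, for generic entries depending on a small parameter, they give the leading exponents of all the eigenvalues. In the introduction and in the last remark of~\cite{GS}, it is anticipated that the same should hold approximately for fixed complex entries, under a non degeneracy condition which is left unspecified. The closest result that we know is due to Akian, Gaubert, and Marchesini~\cite{AGM}. It bounds the product of the $k$ largest moduli of eigenvalues of a matrix by a combinatorial constant times the tropical product, with reverse inequalities under additional assumptions.

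In this paper, we give a two-sided statement for each individual eigenvalue. The first difficulty is to find its correct form. As an illustration, Section~\ref{sec:chain} describes a pencil of size $401$ whose nonzero entries have modulus one and independent uniform phases. Its only finite tropical eigenvalue is $1$, whereas the modulus of its only finite eigenvalue has geometric mean close to $10^{-14}$. No exceptional cancellation is involved. Indeed, multiplying some entries by $1.38$ moves the tropical eigenvalue to about $10^{-14}$. The tropical estimate has a huge forward error, but a very small backward error.

Our main result, Theorem~\ref{th:main}, shows that the backward error is always controlled by a natural condition number. Let $P$ be regular, and let its $\nu$th eigenvalue $\lambda_\nu$, by increasing modulus, be finite and nonzero. Then there are nonnegative matrices $B_k$, depending on $\nu$, whose $\nu$th tropical eigenvalue $\alpha_\nu(B)$ satisfies
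\[
|A_k|\leq B_k\leq K|A_k|,\qquad
L^{-1}\alpha_\nu(B)\leq|\lambda_\nu|\leq L\,\alpha_\nu(B),
\]
with $K=50\Delta\kappa$ and $L=10\log K$. Here $\Delta\leq n$ is the largest number of nonzero entries in a row of $P$, and $\kappa$ measures how well $P(z)$ can be conditioned by diagonal scalings, on average over the circle $|z|=|\lambda_\nu|$. There may be any number of competing optimal assignments, and the eigenvalues may be clustered.

We then show that degeneracy is rare. For arbitrary moduli and independent uniform phases, all the eigenvalues satisfy such a bound with probability $1-\eta$, with $K$ polynomial in $n$, $d$ and $1/\eta$ (Theorem~\ref{th:random}). Every regular $P$ acquires this property after a suitable relative perturbation of size $\varepsilon$ of its entries, with $K$ polynomial in $n$, $d$ and $1/\varepsilon$ (Corollary~\ref{cor:eps}). Finally, for uniform phases, the logarithmic forward error of each tropical eigenvalue is of order at most $n$, whatever the degree (Theorem~\ref{th:forward}), and this is sharp.

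The main proof combines two scalings of different origins: diagonal scalings which vary along a circle, as in robust control~\cite{Doyle}, and scalings by powers of $z$ read from the dual of an assignment problem, as in combinatorial relaxation~\cite{Murota} and in~\cite{ABG04}. The new step is to pass from the former to the latter by Harnack's inequality.

The plan is the following. Section~\ref{sec:trop} recalls the definition of the tropical eigenvalues and bounds their sensitivity. Section~\ref{sec:cond} introduces the number $\kappa$. In Section~\ref{sec:constr}, we construct the matrices $B_k$, and in Section~\ref{sec:loc} we deduce the location theorem. Section~\ref{sec:random} deals with random entries, and Section~\ref{sec:ex} with examples showing the optimality of the bounds.

\section{Tropical eigenvalues}\label{sec:trop}

Moduli, maxima and inequalities of matrices are understood entrywise. We denote by $J$ a matrix of ones, by $\mathbf 1$ a vector of ones, by $\rho$ the spectral radius, and by $\|\cdot\|_\infty$ the maximal absolute row sum.

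A \emph{tropical matrix polynomial} is a sequence $W=(W_0,\dots,W_d)$ of nonnegative $n\times n$ matrices. For $r>0$ we set $W(r):=\max_kW_kr^k$. A \emph{term} is a triple $e=(i,j,k)$ such that $w_e:=(W_k)_{ij}>0$. It lies in row $i$ and column $j$, and has degree $k_e:=k$. An \emph{assignment} $\sigma$ is a set of $n$ terms, one in each row and one in each column. We always assume that there is at least one. We set
\[
w(\sigma):=\prod_{e\in\sigma}w_e,\qquad \deg\sigma:=\sum_{e\in\sigma}k_e,
\]
and say that $\sigma$ is \emph{optimal at $r$} if it maximizes $w(\sigma)r^{\deg\sigma}$.

\begin{definition}
For $1\leq\nu\leq nd$, the \emph{tropical eigenvalue} $\alpha_\nu(W)\in[0,\infty]$ is the infimum of the $r>0$ at which some optimal assignment has degree at least $\nu$.
\end{definition}

These are the roots, with multiplicities, of the max-times polynomial $\max_\sigma w(\sigma)r^{\deg\sigma}$, that is, the exponentials of the tropical eigenvalues of~\cite{GS}. The degree of the optimal assignments is nondecreasing in $r$. Hence, if $\sigma$ is optimal at $r$,
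\begin{equation}\label{eq:deg}
r<\alpha_\nu(W)\ \Rightarrow\ \deg\sigma<\nu,\qquad
r>\alpha_\nu(W)\ \Rightarrow\ \deg\sigma\geq\nu .
\end{equation}
Multiplying $W$ by a positive constant does not change the $\alpha_\nu$. The reversal $\rev W:=(W_d,\dots,W_0)$ satisfies $\alpha_\nu(\rev W)=1/\alpha_{nd+1-\nu}(W)$.

We shall use the duality theorem for the assignment problem~\cite[Ch.~17]{Schrijver}. Given real costs $c_e$, there are numbers $p_i,q_j$ such that $p_i+q_j\leq c_e$ for all terms $e=(i,j,k)$, with equality on every assignment of minimal total cost. If the costs are integers, the $p_i,q_j$ can be chosen to be integers.

For $K\geq1$, let $[W,KW]$ be the set of tropical matrix polynomials $B$ such that $W_k\leq B_k\leq KW_k$ for all $k$. They have the same terms as $W$, with weights denoted by $b_e$. The \emph{factor rank} $\rk W_k$ is the least number of nonnegative rank one matrices whose maximum is $W_k$, with $\rk 0=0$.

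\begin{proposition}\label{prop:lip}
Let $\ell:=\min(n,\sum_k\rk W_k)$. For all $B\in[W,KW]$ and all $\nu$,
\[
K^{-\ell}\alpha_\nu(W)\leq\alpha_\nu(B)\leq K^\ell\alpha_\nu(W).
\]
\end{proposition}

\begin{proof}
By reversal, it suffices to prove the second inequality. If it fails, choose $\alpha_\nu(W)<r<r'<\alpha_\nu(B)$ with $r'/r>K^\ell$. Let $\sigma$ be optimal for $B$ at $r'$, and $\tau$ optimal for $W$ at $r$. By~\eqref{eq:deg}, $\deg\sigma<\deg\tau$. We claim that there is an assignment $\sigma'$ such that
\[
\deg\sigma'>\deg\sigma,\qquad
w(\sigma')r^{\deg\sigma'}\geq w(\sigma)r^{\deg\sigma},\qquad
|\sigma'\setminus\sigma|\leq\ell .
\]
For $B$ at $r'$, the weight of $\sigma'$ is then at least $K^{-\ell}r'/r>1$ times that of $\sigma$, a contradiction.

If $\ell=n$, take $\sigma'=\tau$. Otherwise, write the $W_k$ as maxima of rank one matrices $u_hv_h^T$, where $h$ runs over $\ell$ \emph{hubs} in all, each attached to a degree $k(h)$. Draw an arc of weight $u_h(i)r^{k(h)}$ from row $i$ to $h$, and an arc of weight $v_h(j)$ from $h$ to column $j$, omitting zero weights. Consider the integer flows in which each row sends one unit and each column receives one unit. The weight of a flow is the product of the weights of its arcs, and its degree is the sum of $k(h)$ over the $n$ units. Every assignment lifts to a flow of the same degree and the same weight at $r$. Conversely, pairing rows and columns at each hub turns a flow into an assignment of the same degree and at least the same weight. So the lift of $\tau$ is an optimal flow.

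Decompose the difference of the lifts of $\tau$ and $\sigma$ into arc-disjoint simple cycles. Each cycle can be subtracted from the former or added to the latter. By optimality of the former, adding a cycle does not decrease the weight. At least one cycle increases the degree; add it to the lift of $\sigma$. It changes at most two arcs at each hub. Keeping the pairs that it does not touch, we are left with at most one new pair to form at each hub. This gives $\sigma'$.
\end{proof}

In particular, on $[W,KW]$ the map $B\mapsto\alpha_\nu(B)$ is either identically $0$, or identically $\infty$, or continuous with values in $(0,\infty)$.

\section{Matrix polynomials and entrywise conditioning}\label{sec:cond}

Let $P$ be \emph{regular}, meaning that $\det P\not\equiv0$. We order its eigenvalues so that $|\lambda_1|\leq\dots\leq|\lambda_{nd}|$, the last $nd-\deg\det P$ of them being infinite. A \emph{majorant} of $P$ is a tropical matrix polynomial $W$ such that $|A_k|\leq W_k$ for all $k$. The main case is $W_k=|A_k|$. The choice $W_k=\|A_k\|_2J$ gives the tropical roots of~\cite{GS}, each repeated $n$ times. We denote by $\Delta$ the largest number of nonzero entries in a row of $W(1)$.

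For $z\neq0$ outside the spectrum, we set
\[
\cond(z):=\rho\bigl(|P(z)^{-1}|\,W(|z|)\bigr).
\]
This quantity goes back to Bauer~\cite{Bauer}. It is the infimum of $\|DW(|z|)D'\|_\infty\|(DP(z)D')^{-1}\|_\infty$ over the positive diagonal matrices $D,D'$, and so it is insensitive to the scaling of rows and columns.

\begin{definition}
The \emph{mean condition number} of $P$ at $r>0$, relative to $W$, is
\[
\kappa(r):=\exp\int_{|z|=r}\log\varphi(z)\,\frac{|dz|}{2\pi r},
\qquad\text{where }\varphi(z):=\max(1,\cond(z)).
\]
\end{definition}

Eigenvalues are allowed to lie on the circle.

\begin{lemma}\label{lem:usc}
For all $r>0$, we have $1\leq\kappa(r)<\infty$ and $\limsup_{r'\to r}\kappa(r')\leq\kappa(r)$.
\end{lemma}

\begin{proof}
Write $\log\varphi=\log\Phi-\log|\det P|$, where $\Phi(z):=\max\bigl(|\det P(z)|,\rho(|\adj P(z)|W(|z|))\bigr)$ is continuous. By Jensen's formula, the mean of $\log|\det P|$ on a circle is finite and continuous in the radius. Since $\log\Phi$ is locally bounded above, its mean is less than $+\infty$, and it is upper semicontinuous in the radius by Fatou's lemma.
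\end{proof}

The best diagonal scaling of $P(z)$ may vary greatly along a circle. We shall follow it by means of analytic functions.

\begin{lemma}\label{lem:scal}
Assume that $P$ has no eigenvalue of modulus one. There are polynomials $f_1,\dots,f_n$ and $g_1,\dots,g_n$ such that $Q:=\diag(\exp f_i)\,P\,\diag(\exp g_j)$ satisfies, for $|z|=1$ and all $i,j$,
\[
\|Q(z)^{-1}\|_\infty\leq1,\qquad
W(1)_{ij}\,|\exp(f_i(z)+g_j(z))|\leq2\varphi(z).
\]
\end{lemma}

\begin{proof}
On the unit circle, let $G:=|P^{-1}|$ and $M:=W(1)/(\frac32\varphi)$. Then $\rho(GM)\leq\frac23$, so the vector $x:=(I-GM)^{-1}\mathbf 1$ is positive and continuous in $z$. So is $y:=Mx$, since $M$ has no zero row. We have $Gy\leq x$ and $M_{ij}x_j\leq y_i$. Real parts of polynomials are dense among continuous real functions on the circle, so we can achieve
\[
x_j\leq|\exp g_j|\leq\tfrac87x_j,\qquad y_i^{-1}\leq|\exp f_i|\leq\tfrac87y_i^{-1}.
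\]
The $j$th row sum of $|Q^{-1}|$ is then at most $(Gy)_j/x_j\leq1$. The second inequality follows from $\frac32(\frac87)^2<2$.
\end{proof}

\section{Construction of the perturbed tropical polynomial}\label{sec:constr}

The next proposition bounds the number of eigenvalues in a disc from below by the degree of an optimal assignment. The idea is to round the sizes of the terms of $Q$, measured at the center of the disc, so as to obtain an assignment problem with integer costs. Scaling $Q$ by the powers of $z$ given by the dual solution creates poles at the origin. These poles occur only in small terms, and they can be removed without changing the winding number of the determinant.

\begin{proposition}\label{prop:count}
Let $P$ be regular, with majorant $W$. Assume that $P$ has no eigenvalue of modulus $r$, and $N$ eigenvalues of modulus less than $r$. Let $K\geq\max(50,25\Delta\kappa(r))$ and $L:=10\log K$. Then there are $B\in[W,KW]$ and an assignment $\sigma$, optimal for $B$ at $r/L$, such that $\deg\sigma\leq N$.
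\end{proposition}

\begin{proof}
Replacing $A_k$ and $W_k$ by $r^kA_k$ and $r^kW_k$, we assume that $r=1$. Set $\kappa:=\kappa(1)$ and
\[
T:=\log K,\quad t:=\log L,\quad\beta:=\log(2\kappa),\quad
\delta:=\frac1{4T},\quad\omega:=\frac{1-\delta}{1+\delta}.
\]
The assumption on $K$ implies that $0<t\leq T$, $0<\beta\leq T$ and $\delta<1/15$.

\smallskip\noindent\emph{Step 1: size of the terms.}
Take $f_i,g_j,Q$ as in Lemma~\ref{lem:scal}. For a term $e=(i,j,k)$, the entire function $h_e:=w_e\exp(f_i+g_j)$ has no zero, and $|h_e|\leq2\varphi$ on the unit circle. Let $\psi$ be the harmonic extension of $\log(2\varphi)$ to the disc, so that $\psi(0)=\beta$. Both $\psi$ and $\psi-\log|h_e|$ are nonnegative harmonic functions. The value of the latter at the origin is
\[
s_e:=\beta-\log w_e-\re f_i(0)-\re g_j(0)\geq0 .
\]
Applying Harnack's inequality to these two functions, we get
\begin{equation}\label{eq:harnack}
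\log|h_e(z)|\leq\beta/\omega-\omega s_e\qquad\text{for }|z|=\delta .
\end{equation}

\smallskip\noindent\emph{Step 2: rounding.}
Define
\[
m_e:=\max\Bigl(0,\Bigl\lceil\frac{s_e-T}{t}\Bigr\rceil\Bigr),\qquad
b_e:=w_e\exp(s_e-tm_e).
\]
Since $t\leq T$, we have $0\leq s_e-tm_e\leq T$. So the weights $b_e$ define some $B\in[W,KW]$. Moreover,
\[
\log(b_eL^{-k_e})=\beta-\re f_i(0)-\re g_j(0)-t(k_e+m_e).
\]
The first three summands contribute the same total to every assignment. Hence the assignments which are optimal for $B$ at $1/L$ are those of minimal cost for the integer costs $k_e+m_e$. Let $\sigma$ be one of them. By duality, there are integers $p_i,q_j$ such that
\begin{equation}\label{eq:dual}
p_i+q_j\leq k_e+m_e\ \text{ for all }e=(i,j,k),\qquad
\sum_ip_i+\sum_jq_j=\sum_{e\in\sigma}(k_e+m_e)\geq\deg\sigma .
\end{equation}

\smallskip\noindent\emph{Step 3: the principal part is small.}
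Let $R(z):=\diag(z^{-p_i})\,Q(z)\diag(z^{-q_j})$. Write $R=R_++R_-$, where $R_-$ is the principal part of $R$ at the origin and $R_+$ is entire. The term $e=(i,j,k)$ contributes
\[
\frac{(A_k)_{ij}}{w_e}\,z^{-\mu}h_e(z),\qquad\mu:=p_i+q_j-k,
\]
to the entry $R_{ij}$, and the first factor has modulus at most one. If $\mu\geq1$, then $m_e\geq\mu$ by~\eqref{eq:dual}, and so $s_e\geq T+t(\mu-1)$. On the unit circle, the principal part of this contribution is bounded by the sum of the moduli of the first $\mu$ Taylor coefficients of $h_e$. By~\eqref{eq:harnack} and Cauchy's estimates, this sum is at most
\[
\frac{\delta^{-(\mu-1)}}{1-\delta}\exp(\beta/\omega-\omega s_e)
\leq\frac{\exp(\beta/\omega-\omega T)}{1-\delta}\Bigl(\frac{L^{-\omega}}{\delta}\Bigr)^{\mu-1}.
\]
We have $\beta(1/\omega-1)\leq2\delta T/(1-\delta)\leq15/28$ and $T(1-\omega)\leq1/2$. The sum of these two bounds is less than $\log3$, whence $\exp(\beta/\omega-\omega T)\leq3\exp(\beta-T)=6\kappa/K$. Also,
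\[
L^{-\omega}/\delta=\tfrac25\exp(t(1-\omega))\leq\tfrac25\exp(\tfrac12)<\tfrac23 .
\]
Distinct terms of the same entry have distinct values of $\mu$. Summing over $\mu\geq1$, we see that every entry of $R_-$ is bounded by $\frac{15}{14}\cdot3\cdot6\kappa/K<20\kappa/K$. Therefore
\[
\|R_-(z)\|_\infty\leq20\Delta\kappa/K\leq\tfrac45\qquad\text{for }|z|=1 .
\]

\smallskip\noindent\emph{Step 4: winding numbers.}
On the unit circle, $\|R^{-1}\|_\infty=\|Q^{-1}\|_\infty\leq1$. So $R-\theta R_-$ is invertible there for all $0\leq\theta\leq1$, and $\det R$ and $\det R_+$ have the same winding number around zero. That of $\det R_+$ is nonnegative, since $R_+$ is entire. That of $\det R$ is $N-\sum_ip_i-\sum_jq_j$. By~\eqref{eq:dual}, $N\geq\deg\sigma$.
\end{proof}

\section{Location of the eigenvalues}\label{sec:loc}

We can now show that the modulus of an eigenvalue is close to the tropical eigenvalue of the same index of nearby data. The only measure of degeneracy is the mean condition number on the circle through this eigenvalue. Nothing is required at the other scales.

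\begin{theorem}[Backward error of the tropical eigenvalues]\label{th:main}
Let $P$ be regular, with majorant $W$. Let $0<r<\infty$, $K\geq50\Delta\kappa(r)$, $L:=10\log K$, and $1\leq\nu\leq nd$.
\begin{enumerate}
\item[(i)] If $|\lambda_\nu|\geq r$, then $\alpha_\nu(B)\geq r/L$ for some $B\in[W,KW]$.
\item[(ii)] If $|\lambda_\nu|\leq r$, then $\alpha_\nu(B)\leq Lr$ for some $B\in[W,KW]$.
\item[(iii)] If $|\lambda_\nu|=r$, then there is $B\in[W,KW]$ such that
\begin{equation}\label{eq:main}
L^{-1}\alpha_\nu(B)\leq|\lambda_\nu|\leq L\,\alpha_\nu(B).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $r'<r$ is close enough to $r$, no eigenvalue has modulus $r'$, and $\kappa(r')\leq2\kappa(r)$ by Lemma~\ref{lem:usc}. Fewer than $\nu$ eigenvalues have modulus less than $r'$. Proposition~\ref{prop:count} and~\eqref{eq:deg} give $B\in[W,KW]$ with $\alpha_\nu(B)\geq r'/L$. Since $\alpha_\nu$ attains its maximum on $[W,KW]$, we conclude by letting $r'$ tend to $r$.

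(ii) The eigenvalues of $z^dP(1/z)$ are the reciprocals of those of $P$. Its mean condition number at $1/r$, relative to $\rev W$, is $\kappa(r)$. Apply (i) to this polynomial, with the index $nd+1-\nu$.

(iii) By (i) and (ii), $\alpha_\nu$ is neither identically $0$ nor identically $\infty$ on the convex set $[W,KW]$. So it is continuous, and its range is an interval. By (i) and (ii) again, this interval meets $[r/L,Lr]$.
\end{proof}

A forward bound follows by combining this with Proposition~\ref{prop:lip}.

\begin{corollary}\label{cor:forward}
Under the assumptions of Theorem~\ref{th:main}(iii), and with $\ell=\min(n,\sum_k\rk W_k)$,
\[
(LK^\ell)^{-1}\alpha_\nu(W)\leq|\lambda_\nu|\leq LK^\ell\alpha_\nu(W).
\]
\end{corollary}

For instance, if $W_k=D_kJD_k'$, where the $D_k,D_k'$ are arbitrary nonnegative diagonal matrices, then $\ell\leq d+1$. So the exponent is at most $3$ for a quadratic problem whose three coefficients are graded in unrelated ways.

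\begin{remark}
The factor $L$ can be moved into the data. Replacing $B_k$ by $c^kB_k$ divides $\alpha_\nu(B)$ by $c$. Hence, in~(iii), $|\lambda_\nu|=\alpha_\nu(B')$ for some $B'$ such that $L^{-d}W_k\leq B'_k\leq KL^dW_k$.
\end{remark}

\begin{remark}
As for the backward error of an eigenpair~\cite{Tisseur}, the perturbation depends on the eigenvalue. We do not know whether a single $B$ can serve for all of them, at the price of polynomially larger factors. Note also that $B$ is constructed from $P(z)^{-1}$, so that it depends on the phases of the entries. Section~\ref{sec:chain} shows that this dependence cannot be avoided.
\end{remark}

\section{Random matrix polynomials}\label{sec:random}

We now fix a tropical matrix polynomial $W$ having at least one assignment. We set
\[
(A_k)_{ij}:=w_e\xi_e\qquad\text{for each term }e=(i,j,k),
\]
the other entries being zero. The $\xi_e$ are independent complex random variables such that, for some $\Lambda\geq1$,
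\begin{equation}\label{eq:model}
|\xi_e|\leq1,\qquad\Prob(|\xi_e-c|\leq s)\leq\Lambda s\quad\text{for all }c\in\C,\ s>0 .
\end{equation}
\emph{Uniform phases}, that is, variables uniformly distributed on the unit circle, satisfy~\eqref{eq:model} with $\Lambda=1$. In that case $|A_k|=W_k$.

A nonzero polynomial in the $\xi_e$ is almost surely nonzero, and distinct assignments contribute distinct monomials to $\det P$. So, almost surely, $P$ is regular, $\lambda_\nu=0$ exactly when $\alpha_\nu(W)=0$, and $\lambda_\nu=\infty$ exactly when $\alpha_\nu(W)=\infty$.

\subsection{Backward Error}

\begin{theorem}[Generic backward error]\label{th:random}
Assume~\eqref{eq:model}. Let $0<\eta<1$ and
\[
X:=18n^3d\Delta/\eta,\qquad K:=100\Lambda\Delta X\log X,\qquad L:=10\log K .
\]
With probability at least $1-\eta$, for every $\nu$ there is $B\in[W,KW]$ satisfying~\eqref{eq:main}.
\end{theorem}

\begin{proof}
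We first bound $\cond(z)$ for a fixed $z$ of modulus $r$. Like Cheung and Cucker~\cite{CC}, we use the fact that determinants are affine in each entry. Let $F_0:=\det P(z)$ and $F_j:=(\adj P(z)\,v)_j$ for $1\leq j\leq n$. The fixed vector $v$ is chosen so that none of these polynomials in $\xi$ is zero: take $v=P(z)\mathbf 1$ at one value of $\xi$ for which $P(z)$ is invertible. Almost surely, $x:=P(z)^{-1}v$ has nonzero entries $x_j=F_j/F_0$.

For each nonzero entry $(a,c)$ of $W(r)$, select a term $e=(a,c,k)$ with $w_er^k=W(r)_{ac}$. At most $n\Delta$ terms are selected. Writing $\partial_e$ for $\partial/\partial\xi_e$, we have $\partial_ex_j=-(P(z)^{-1})_{ja}w_ez^kx_c$. By the Collatz--Wielandt inequality,
\[
\cond(z)\leq\max_j\frac{(|P(z)^{-1}|\,W(r)\,|x|)_j}{|x_j|}
=\max_j\sum_e\Bigl|\frac{\partial_ex_j}{x_j}\Bigr|
\leq\sum_{j=0}^n\sum_e\Bigl|\frac{\partial_eF_j}{F_j}\Bigr|,
\]
where $e$ runs over the selected terms. Given the variables other than $\xi_e$, a summand $U=|\partial_eF_j/F_j|$ is either zero or the reciprocal of the distance from $\xi_e$ to a fixed point. So $\Prob(U>u)\leq\Lambda/u$, and $\E\,U^p\leq\Lambda^p/(1-p)$ for $0<p<1$. It follows that $\E\,\varphi(z)^p\leq3n^2\Delta\Lambda^p/(1-p)$. By Jensen's inequality on the circle, the same bound holds for $\E\,\kappa(r)^p$.

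Let $\tau:=2X\log X$, so that $K=50\Delta\Lambda\tau$ and $(\log\tau)/\tau\leq1/X$. Markov's inequality with $p=1-1/\log\tau$ gives, for every fixed $r$,
\begin{equation}\label{eq:tail}
\Prob\bigl(50\Delta\kappa(r)>K\bigr)\leq9n^2\Delta\,\frac{\log\tau}{\tau}\leq\frac{\eta}{2nd}.
\end{equation}

We only need to consider the indices $\nu$ with $0<\alpha_\nu(W)<\infty$. For these, the range of $\alpha_\nu$ on $[W,KW]$ is a deterministic interval $[\alpha_\nu^-,\alpha_\nu^+]$. Fix $\theta>1$, and apply~\eqref{eq:tail} to the radii $\theta L\alpha_\nu^+$ and $\alpha_\nu^-/(\theta L)$, of which there are at most $2nd$. With probability at least $1-\eta$, Theorem~\ref{th:main} applies at all of them, and its parts (i) and (ii) give
\[
\alpha_\nu^-/(\theta L)<|\lambda_\nu|<\theta L\alpha_\nu^+\qquad\text{for all these }\nu .
\]
The events so described decrease as $\theta$ decreases to $1$. On their intersection, $[\alpha_\nu^-,\alpha_\nu^+]$ meets $[|\lambda_\nu|/L,L|\lambda_\nu|]$ for all these $\nu$, as required.
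\end{proof}

This has a deterministic consequence in which no condition number appears.

\begin{corollary}\label{cor:eps}
Let $P$ be any regular matrix polynomial, let $W_k=|A_k|$, and let $0<\varepsilon\leq1$. Set $X:=36n^3d\Delta$, $K:=200\,\varepsilon^{-1}\Delta X\log X$ and $L:=10\log K$. There is a regular matrix polynomial $\tilde P$, with $|\tilde A_k-A_k|\leq\varepsilon|A_k|$, each eigenvalue of which satisfies~\eqref{eq:main} for some $B\in[W,KW]$.
\end{corollary}

\begin{proof}
Multiply the nonzero entries by independent factors $1+\varepsilon\zeta_e$, where the $\zeta_e$ are uniform phases. This is the model~\eqref{eq:model} for the majorant $2W$, with $\Lambda=2/\varepsilon$. Apply Theorem~\ref{th:random} with $\eta=1/2$, and divide $B$ by $2$.
\end{proof}

Thus, if such relative perturbations cannot change $|\lambda_\nu|$ by more than a factor $C$, then $P$ itself satisfies~\eqref{eq:main}, with this $K$ and with $CL$ in place of $L$. In other words, it suffices for non degeneracy that the leading digits of the entries determine the order of magnitude of $\lambda_\nu$.

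\subsection{Forward Error}

Theorem~\ref{th:random} and Proposition~\ref{prop:lip} give a forward error $LK^\ell$. This is polynomial when $\ell$ is bounded, but only $\exp(O(n\log(nd/\eta)))$ in general, for uniform phases. The logarithm can be removed.

\begin{theorem}[Generic forward error]\label{th:forward}
There is an absolute constant $C$ such that, for independent uniform phases, for every $\nu$ with $0<\alpha_\nu(W)<\infty$, and for all $t\geq0$,
\[
\Prob\Bigl(\Bigl|\log\frac{|\lambda_\nu|}{\alpha_\nu(W)}\Bigr|>Cn+t\Bigr)\leq4\exp(-t/8).
\]
\end{theorem}

We may discard the terms which belong to no assignment, since they affect neither $\det P$ nor $\alpha_\nu(W)$. For real $s$, let $V(s)_{ij}:=\sum_k(W_k)_{ij}^2\exp(2ks)$. Distinct monomials in the phases are orthonormal, so
\[
\E|\det P(z)|^2=\per V(s)\qquad\text{for }|z|=\exp s,
\]
where $\per$ is the ordinary permanent. Every positive entry of $V(s)$ lies on a positive diagonal. By the theorem of Sinkhorn and Knopp~\cite{SK}, there are positive numbers $D_i,D_j'$ such that the quantities
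\[
x_e:=w_e^2\exp(2k_es)/(D_iD'_j),\qquad e=(i,j,k),
\]
sum to one in each row and in each column. Set
\[
F(s):=\tfrac12\sum_i\log D_i+\tfrac12\sum_j\log D_j',\qquad\bar k(s):=\sum_ex_ek_e .
\]
For any nonnegative family $(y_e)$ with unit row and column sums,
\[
\sum_ey_e\log\bigl(w_e^2\exp(2k_es)/y_e\bigr)=2F(s)+\sum_ey_e\log(x_e/y_e)\leq2F(s),
\]
with equality for $y=x$. So $F$ is a maximum of affine functions of $s$, and $\bar k(s)$ is a subgradient of $F$ at $s$. The permanent of a doubly stochastic matrix lies between $n!/n^n$ and $1$~\cite{Egorychev,Falikman}. As in~\cite{LSW}, this yields
\begin{equation}\label{eq:per}
2F(s)-n\leq\log\per V(s)\leq2F(s).
\end{equation}

The function $F$ may exceed the logarithm of the optimal assignment weight by a quantity of order $n\log n$. Their slopes, however, can be compared without this logarithm.

\begin{lemma}\label{lem:slope}
Let $s_0:=\log\alpha_\nu(W)$ be finite. For all $T>0$, we have $\bar k(s_0+T)\geq\nu-n^2/(4T^2)$.
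\end{lemma}

\begin{proof}
By~\eqref{eq:deg} and a passage to the limit, some assignment $\sigma$ of degree at least $\nu$ is optimal at $\exp s_0$. By duality, there are reals $a_i,a'_j$ such that $\log w_e+k_es_0\leq a_i+a'_j$, with equality on $\sigma$. Hence, at $s=s_0+T$, there are reals $p_i,q_j$ such that
\[
x_e\leq\exp\bigl(2T(k_e-p_i-q_j)\bigr),
\]
with equality on $\sigma$. Since $x_e\leq1$, we have $k_e\leq p_i+q_j$ on $\sigma$.

For $0\leq\theta<1$, let $p_i':=\lfloor p_i+\theta\rfloor$ and $q_j':=\lceil q_j-\theta\rceil$. As the $k_e$ are integers, we still have $k_e\leq p_i'+q_j'$ on $\sigma$, and so $\sum_ip_i'+\sum_jq_j'\geq\nu$. Put $u_i:=p_i+\theta-p_i'$ and $v_j:=q_j-\theta-q_j'+1$. Keeping only the terms for which $m:=p_i'+q_j'-k_e$ is positive, we get
\begin{align*}
\nu-\bar k(s)\leq\sum_ex_e(p_i'+q_j'-k_e)
&\leq\sum_{i,j}\sum_{m\geq1}m\exp\bigl(-2T(u_i+v_j+m-1)\bigr)\\
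&=\frac{\sum_i\exp(-2Tu_i)}{1-\exp(-2T)}\cdot\frac{\sum_j\exp(-2Tv_j)}{1-\exp(-2T)} .
\end{align*}
If $\theta$ is uniform, each $u_i$ and each $v_j$ is uniform on $[0,1]$, so both factors have mean $n/(2T)$. For some $\theta$ their sum is at most $n/T$, and then their product is at most $n^2/(4T^2)$.
\end{proof}

We also need to know that the determinant is rarely much smaller than its quadratic mean. The next lemma combines the row by row argument of Barvinok~\cite{Barvinok} with a Khinchin inequality of negative order (see~\cite{GF}), of which we include a proof.

\begin{lemma}\label{lem:neg}
There is an absolute constant $C_0\geq1$ such that, for independent uniform phases and $|z|=\exp s$,
\[
\E|\det P(z)|^{-1/4}\leq C_0^n(\per V(s))^{-1/8}.
\]
\end{lemma}

\begin{proof}
Let $S=\sum_e\xi_ev_e$, where the $v_e$ are vectors of a finite dimensional complex Hilbert space with $\sum_e\|v_e\|^2=1$. Let $g$ be a standard complex Gaussian vector of this space. The Bessel function $J_0$ satisfies $|J_0(y)|\leq(1+cy^2)^{-1/4}$ for real $y$, with an absolute constant $c>0$. This follows from its expansion at $0$, its decay at infinity, and the fact that $|J_0(y)|<1$ for $y\neq0$. For $u>0$, averaging first over the phases gives
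\begin{align*}
\E\exp(-u\|S\|^2)=\E\cos\bigl(2\sqrt u\,\re\langle g,S\rangle\bigr)
&=\E\prod_eJ_0\bigl(2\sqrt u\,|\langle g,v_e\rangle|\bigr)\\
&\leq\E\Bigl(4cu\sum_e|\langle g,v_e\rangle|^2\Bigr)^{-1/4}.
\end{align*}
The last sum is a convex combination of standard exponential variables. By convexity, the right-hand side is at most $\Gamma(3/4)(4cu)^{-1/4}$. The left-hand side is also at most $1$. Integrating against $u^{-7/8}\,du/\Gamma(1/8)$, we obtain $\E\|S\|^{-1/4}\leq C_0$.

Now let $Z_m^2$ be the conditional expectation of $|\det P(z)|^2$ given the phases of the first $m$ rows. Fix the phases of the first $m-1$ rows, and expand the determinant along row $m$. This gives $Z_m=\|\sum_e\xi_ev_e\|$, where $e$ runs over the terms of row $m$, the $v_e$ belong to the $L^2$ space of the later rows, and $\sum_e\|v_e\|^2=Z_{m-1}^2$. So $\E Z_m^{-1/4}\leq C_0\,\E Z_{m-1}^{-1/4}$, and the result follows by induction.
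\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:forward}]
Let $H(s)$ be the mean of $\log|\det P|$ on the circle $|z|=\exp s$. By Jensen's inequality,~\eqref{eq:per} and Lemma~\ref{lem:neg}, there is an absolute constant $C_1>0$ such that, for all $s$,
\begin{equation}\label{eq:mom}
\E\exp\bigl(2(H(s)-F(s))\bigr)\leq1,\qquad
\E\exp\bigl((F(s)-H(s))/4\bigr)\leq\exp(C_1n/4).
\end{equation}
Let $s_1:=s_0+n$ and $s_2:=s_1+n/4+C_1n+t$. Integrating the inequality of Lemma~\ref{lem:slope} gives
\[
F(s_2)-F(s_1)\geq\nu(s_2-s_1)-n/4 .
\]
If $|\lambda_\nu|>\exp s_2$, then $H(s_2)-H(s_1)\leq(\nu-1)(s_2-s_1)$ by Jensen's formula, and so
\[
\bigl(F(s_2)-H(s_2)\bigr)+\bigl(H(s_1)-F(s_1)\bigr)\geq C_1n+t .
\]
Then the first summand is at least $C_1n+t/2$, or the second is at least $t/2$. By~\eqref{eq:mom}, this has probability at most $\exp(-t/8)+\exp(-t)$. The lower tail follows by reversal, and we can take $C=C_1+5/4$.
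\end{proof}

\section{Optimality of the bounds}\label{sec:ex}

\subsection{Dependence on the Sparsity and the Conditioning}

Let $m\geq1$ and $0<\varepsilon\leq1$. Consider the following pencil, with blocks of size $m$, and take $W_k=|A_k|$:
\[
P(z)=\begin{pmatrix}I&I\\ I&(1+\varepsilon)I+zJ\end{pmatrix}.
\]
Here $\Delta=m+1$ and $\det P(z)=\det S$, where $S:=\varepsilon I+zJ$. The only finite eigenvalue is $\lambda_1=-\varepsilon/m$. Let $r=\varepsilon/m$ and $z=r\zeta$, with $|\zeta|=1$. Then
\[
P(z)^{-1}=\begin{pmatrix}I+S^{-1}&-S^{-1}\\-S^{-1}&S^{-1}\end{pmatrix},\qquad
S^{-1}=\frac1\varepsilon\Bigl(I-\frac{\zeta}{1+\zeta}\,\frac Jm\Bigr).
\]
We have $\|P(z)^{-1}\|_\infty\leq8/(\varepsilon|1+\zeta|)$ and $\|W(r)\|_\infty\leq4$. Moreover, $\cond(z)\geq|(S^{-1})_{11}|$, since the spectral radius of a nonnegative matrix dominates its diagonal entries. Taking geometric means, we find $1/\varepsilon\leq\kappa(r)\leq32/\varepsilon$.

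Let $K\geq1$ be arbitrary and let $B\in[W,KW]$. In any assignment, the terms of degree one occupy the same set of rows and of columns of the lower right block, so they can be replaced by diagonal terms of degree zero. At a radius less than $1/K$, this increases the weight. Hence $\alpha_1(B)\geq1/K$. Consequently, any two factors $K,L$ for which~\eqref{eq:main} holds satisfy
\[
KL\geq m/\varepsilon\geq\Delta\kappa(r)/64 .
\]
Theorem~\ref{th:main} achieves $KL=O(\Delta\kappa\log(2\Delta\kappa))$. So it is optimal up to the logarithm, jointly in $\Delta$ and $\kappa$.

\subsection{A Pencil with Exponential Forward Error}\label{sec:chain}

Consider a digraph with vertices $v_0,\dots,v_m$, in which $v_{l-1}$ is joined to $v_l$ by three paths of length two, each through a vertex of its own. It has $n=4m+1$ vertices. Let $W_0$ be the identity plus the adjacency matrix, and let $W_1$ have a single nonzero entry, equal to $1$, in position $(v_m,v_0)$. There is one assignment of degree zero and there are $3^m$ assignments of degree one, all of weight one. So $\alpha_1(W)=1$, and the other tropical eigenvalues are infinite.

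With independent uniform phases, the expansion of the determinant gives
\[
\log|\lambda_1|=-\sum_{l=1}^m\log|\zeta_{l1}+\zeta_{l2}+\zeta_{l3}| .
\]
Here each $\zeta$ is the product of the phases of the two arcs of a path, divided by the diagonal phase of its middle vertex, so these variables are again independent and uniform. The summands have a finite positive variance. By Jensen's formula, their mean is $\mu=\E\log\max(1,|\zeta_{11}+\zeta_{12}|)>0$. Its value is $0.323\ldots$~\cite{Smyth}, and the illustration in the introduction is the case $m=100$.

By the law of large numbers, $n^{-1}\log(|\lambda_1|/\alpha_1(W))$ tends to $-\mu/4$ in probability. So the order $n$ in Theorem~\ref{th:forward} cannot be lowered, even for pencils with at most four nonzero entries per row.

By the central limit theorem, the probability that $\log|\lambda_1|$ belongs to a prescribed interval of length $o(\sqrt n)$ tends to zero, wherever this interval lies. Since the moduli of the entries are fixed, no function of these moduli estimates $|\lambda_1|$ within a polynomial factor with probability bounded away from zero. Thus, for general moduli, the polynomial bound of Theorem~\ref{th:random} has no forward analogue, either for the tropical eigenvalues or for any other estimate built from the same data.

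\end{document}
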